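# How Deep Recursive Modeling Must Go in Ad Hoc Teams of Any Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that leads an ad hoc team may have to consider that its teammates are modeling it in turn. Agmon, Barrett and Stone showed that in a two-agent team this recursion settles, with period at most two, at a depth linear in the number of actions. We determine the worst-case depth exactly for two agents and asymptotically for every larger fixed team size. We assume that the optimal joint action is unique, that an agent of depth $k$ assigns depth $k-1$ to all of its reasoning teammates, and that an agent whose prediction fails switches to jointly optimal play. For two agents with $x,y\ge5$ actions, the worst-case depth is $2\min\{x,y\}$, plus one if $x\neq y$. A bound of $2\min\{x,y\}+3$ survives the addition of any number of teammates with known deterministic behavior, for every common objective under which the recursion is defined. A third reasoning agent changes the answer. For fixed $N\ge3$ agents with at most $n$ actions each, the worst-case depth is $(2+o(1))n^N$ and the worst-case period is $(1+o(1))n^N$. Nevertheless, each agent exhibits only $O(Nn)$ different behaviors over all depths.

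**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Theory

**Keywords:** Ad hoc teamwork; recursive modeling; best response dynamics

## 1. INTRODUCTION

The members of an ad hoc team share a goal but have had no opportunity to agree on how to pursue it [16]. One way for a well-informed member to help is to *lead*: it chooses its actions so that the reactions of the others carry the team to a good joint action. The problem is usually posed as a repeated game with a common utility, in which an *ad hoc* (ah) agent plans ahead and *best response* (br) agents react to the previous step [17, 2].

A teammate that looks like a follower may, however, be another leader. It may also suspect the same of our agent, and so on. Agmon, Barrett and Stone [1] studied this recursion for two agents with $x$ and $y$ actions. Their main theorem (Theorem 3 in [1]) states that the planned path stops changing, up to the parity of the depth, once the depth passes a threshold linear in $\min\{x,y\}$. The statement gives neither a constant nor a lower bound, and it does not cover larger teams.

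This paper sharpens that theorem and extends it to all team sizes. We assume a unique optimal joint action. As in [1], an agent that sees its model contradicted turns to jointly optimal play. In larger teams we let an agent place all of its reasoning teammates one level below itself.

We first show that the two-agent threshold is at most $2\min\{x,y\}$ if $x=y$ and at most $2\min\{x,y\}+1$ otherwise. Both values are attained whenever $x,y\ge5$. We then show that what keeps the depth linear is the number of agents that reason, and not the size of the team. Two reasoning agents need depth at most $2\min\{x,y\}+3$ in the presence of arbitrarily many known deterministic teammates, provided the optimal plans exist, as they do under discounting.

Our main result concerns $N\ge 3$ reasoning agents with at most $n$ actions each. For fixed $N$ and growing $n$, the worst-case depth is $(2+o(1))n^N$ and the worst-case period is $(1+o(1))n^N$. Thus both the linear depth and the period of two fail as soon as there are three such agents. The remaining conclusion of [1], that only linearly many models need to be distinguished, holds for every $N$.

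## 2. BACKGROUND

Each of the agents $1,\dots,N$ has a finite ordered set of at least two actions. We call a joint action a *cell*. The shared utility $M$ attains its maximum $m^*$ at a unique cell $s^*$, and we write $*$ for an agent's action in $s^*$. The *cost* of a cell is $c(s)=m^*-M(s)$. The team starts at a cell $s^0$. A *path* is the infinite sequence of cells played from time 1 on, and a *history* is a finite prefix of a path.

The *$i$-line* through $s$ consists of the cells that agree with $s$ outside coordinate $i$. The *best* cell of a line is its cheapest one, with ties going to the lowest action. Let $F(s)_i$ be the action of agent $i$ in the best cell of the $i$-line through $s$. A br agent $i$ plays $F(s)_i$ after observing $s$. A cell is *$i$-stable* if $F(s)_i=s_i$, and is an *equilibrium* if $F(s)=s$.

A single leader among br agents moves in a finite graph. The vertices are the joint actions of its teammates, and each action of the leader is an edge weighted by the cost of the resulting cell. Following the criterion of [2], the leader takes a cheapest route to a simple cycle whose mean cost is minimal among the reachable cycles, an *optimal steady cycle*. When $s^*$ is reachable, as it always is for $N=2$, this is a cheapest path to $s^*$. Such a plan is *stationary*: the leader's action is a function of its teammates' actions at the same step. If there are several optimal plans, any one may be fixed.

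## 3. RECURSIVE MODELING

A chain of beliefs that contains only ah agents prescribes playing $s^*$ at once (Lemma 2 in [1]). The models of interest therefore end in br agents. We make the recursion of [1] explicit, and extend it to $N$ agents, as follows.

- An agent of *depth* $0$ is a br agent.
- An agent $i$ of depth $k\ge1$ believes that all its teammates have depth $k-1$. It plans the optimal path $P_i^k$ that it can induce against them. For $k=1$ this is the plan of Section 2. For $k\ge2$ it is the path of least total cost, with ties broken lexicographically.
- Its *policy* $\pi_i^k$ plays its part of $P_i^k$ while the history is a prefix of $P_i^k$. At any other history the agent is *surprised*. It then adopts the model in which everyone is ah, and plays $*$.

The last rule is our formalization of the convention in [1] that the team moves to $m^*$ once a deviation has revealed an ah agent.

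The *settling depth* is the least $D\geq1$ such that, for some $\lambda\ge1$, we have $P_i^{k+\lambda}=P_i^k$ for all $i$ and all $k\ge D$. The least such $\lambda$ is the *period*. In these terms, the theorem of [1] says that two agents have $D=O(\min\{x,y\})$ and period at most two. We compare with this published statement; we have not consulted the technical report that contains its proof. All of our proofs appear in the appendix.

Let agent $A$ choose among $x$ rows and agent $B$ among $y$ columns. The recursion splits into two chains, according to which agent is at depth 1. The idea in [1] is that each further level improves the path. We will see that the improvements are exactly alternating best responses, so we start with a standard potential argument [12].

**Lemma 1.** *Let the cells of an $x\times y$ table be strictly ordered. Let $u_1$ be a row, let $u_{k+1}$ be the best response to $u_k$, and for $k\ge2$ let $\sigma_k$ be the cell formed by $u_{k-1}$ and $u_k$. Then $\sigma_k$ is constant for $k\ge\min\{2x,2y+1\}$.*

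To attain this bound in the recursion, the depth-1 leader must prefer to open at the far end of the longest possible sequence of best responses. This can be arranged.

**Theorem 2.** *In a two-agent team the period is at most two, and*
$$D\le\begin{cases}2\min\{x,y\}&\text{if }x=y,\\ 2\min\{x,y\}+1&\text{if }x\ne y.\end{cases}$$
*For all $x,y\ge5$ there is a utility matrix for which equality holds.*

| | $b_1$ | $b_2$ | $b_3$ | $b_4$ | $b_5$ |
|---|---|---|---|---|---|
| $a_1$ | 28 | 29 | 60 | 60 | 60 |
| $a_2$ | 27 | 26 | 60 | 60 | 60 |
| $a_3$ | 60 | 25 | 24 | 60 | 60 |
| $a_4$ | 60 | 60 | 23 | 22 | 60 |
| $a_5$ | 29 | 60 | 60 | 21 | 0 |

Figure 1: *A cost matrix with settling depth 10 from the start $(a_2,b_2)$.*

In Figure 1, agent $A$ at depth 1 leads through $(a_1,b_2)$ and $(a_5,b_1)$ to $s^*$, at cost 58. At depth 2, $B$ anticipates $a_1$ and answers $b_1$, which lowers the cost to 28. At depth 3, $A$ anticipates $b_1$ and answers $a_2$. Each level descends one step of the staircase, and only at depth 10 does this chain plan to play $s^*$ immediately.

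Now let $A$ and $B$ belong to a larger team whose other members follow known deterministic policies, possibly with unbounded memory. This includes the teams with one unknown member and several br members in Section 4 of [1]. A path is determined by the actions of $A$ and $B$, so we regard it as a sequence of action pairs. Suppose that both agents rank paths by the same strict total order, and let $\Phi(h)$ be the best path extending the history $h$. Since $s^*$ may be out of reach, an agent surprised at $h$ plays its part of the next step of $\Phi(h)$.

Here the agents may follow the depth-1 plan for a long time before one of them departs from it. However, the time of departure is fixed by depth 3.

**Theorem 3.** *Let two agents with $x$ and $y$ actions model each other recursively, among any number of teammates with known deterministic policies. Let their depth-0 policies be arbitrary and deterministic. Assume that all paths $\Phi(h)$ and all optimal plans in the recursion exist. Then the period is at most two and $D\le2\min\{x,y\}+3$.*

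By compactness, the existence assumption always holds for discounted cost with lexicographic tie-breaking. By Theorem 2, the coefficient 2 cannot be lowered.

## 4. TEAMS WITH THREE OR MORE REASONING AGENTS

We return to the model at the beginning of Section 3, in which all $N$ agents take part in the recursion.

### 4.1 The risk in stopping the recursion early

Call a policy *one-shot* if it plays $*$ from time 2 on, whatever happens. If all policies at some depth are one-shot and their first actions form the cell $z$, then the same is true at the next depth with $F(z)$. We therefore look for long orbits of $F$.

The map $F$ cannot be chosen freely. All agents share one cost function, so a cell made cheap in order to attract one agent also lies on a line of every other agent. The next lemma shows that this interference can be avoided while giving up only a vanishing fraction of the cells.

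**Lemma 4.** *Fix $N\ge3$ and let $n\to\infty$. There are action sets of size at most $n-4$, distinct cells $\omega^1,\dots,\omega^L$ with $L=(1-o(1))n^N$, and a set of marked cells with costs 1 or 2, with the following property. For every $t<L$ and every $i$, the unique cheapest marked cell on the $i$-line through $\omega^t$ is $(\omega^{t+1}_i,\omega^t_{-i})$. The marking can be chosen to be either*

- *cyclic, meaning that the property also holds for $t=L$ with $\omega^{L+1}=\omega^1$, or*
- *terminating, meaning that no line through $\omega^L$ contains a marked cell.*

A few additional actions steer the recursion onto this orbit. The orbit can even be traversed twice: first by the actions planned for time 2, and then by those planned for time 1.

**Theorem 5.** *Fix $N\ge3$ and let $n\to\infty$. Each of the following occurs in some game with at most $n$ actions per agent.*

*(a) The period is $(1-o(1))n^N$.*

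*(b) All sufficiently deep agents play $*$ immediately, but no agent does so below depth $(1-o(1))n^N$.*

*(c) The settling depth is at least $(2-o(1))n^N$.*

*Moreover, for every $N\ge3$ there is a game with 21 actions per agent whose period is at least $2^N-1$.*

In the games for (a) and (b), every single leader reaches $s^*$ at time 2, and every plan plays $*$ from then on. These two bounds would therefore be unchanged if a surprised agent simply continued with its planned actions.

### 4.2 How far the recursion can go

Counting cells does not by itself give an upper bound, because a policy in the repeated game encodes an entire path. The key fact is that long plans do not survive the recursion. At all but a bounded number of depths, every policy plays $*$ from time 5 on, and the policies of different agents constrain each other tightly.

**Theorem 6.** *In every game with $N\ge3$ agents and at most $n$ actions per agent, each agent has at most $(3N+1)n+8$ distinct policies over all depths. The settling depth is at most $2n^N+O(n^{N-1})$ and the period is at most $n^N+O(n^{N-1})$, where the implied constants depend only on $N$.*

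**Corollary 7.** *For every fixed $N\ge3$, the largest settling depth over games with at most $n$ actions per agent is $(2+o(1))n^N$, and the largest period is $(1+o(1))n^N$.*

An agent that is uncertain about a teammate's depth thus has few behaviors to distinguish. By Theorem 5(b), however, it cannot expect to find them all by examining shallow models.

## 5. RELATED WORK

Stone *et al.* [16] posed the challenge of ad hoc teamwork. Leading was introduced for two agents in [17] and extended to larger teams in [2], in both cases with known teammate types. The closest work to ours is [1], from which we take the two-agent recursion, the response to a revealed ah agent, and the observation that deeper levels improve the path. We know of no earlier tight bound for this recursion, and of no bound for more than two agents.

Nested models of other agents are treated in general by interactive POMDPs [8], and in behavioral game theory by level-$k$ models [14, 15]. Zhang and Sarkar [18] use the pigeonhole principle to bound the number of distinguishable levels when each level is identified by a single action. In our setting each level is a policy in a repeated game, and most of the work in Theorem 6 lies in bounding the number of policy profiles. Mu *et al.* [13] study empirically how mismatched depths, up to two, affect cooperating pairs of agents.

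Our lower bounds rest on best response dynamics in potential games [12]. For sequential updates, Durand and Gaujal [6] obtain a worst case of $Nn^{N-1}$ moves. For simultaneous updates, Ashkenazi-Golan *et al.* [4] prove that two-player random potential games have only cycles of length one or two, and they observe fast convergence in simulations with more players. A period bound of two is also classical for symmetric threshold networks [9]. In contrast, Lemma 4 shows that with three players one simultaneous cycle can cover almost all cells.

Anagnostides *et al.* [3] embed long paths in potential games to obtain lower bounds for learning dynamics. In their construction one player at a time has an incentive to move, whereas in ours the agents move together. Two ingredients of Lemma 4 are borrowed from the theory of shift registers: linear recurrences of maximal period [10], and the idea of joining many cycles into one [7]. The recurrences we need exist by a theorem of Cohen [5]; see [11] for background on finite fields.

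## 6. CONCLUSIONS AND FUTURE WORK

Within the model of Section 3, we have found the exact worst-case depth of recursive modeling for two agents with at least five actions each, and its asymptotic value for every larger fixed team. The depth is linear when only two agents reason about each other, however many known deterministic teammates they have. With $N\ge3$ reasoning agents it can be about twice the number of joint actions, although the number of behaviors per agent stays linear.

Our results do not cover agents that assign different depths to different reasoning teammates, or that hold a probability distribution over depths. It would also be interesting to know which bounds remain true when a surprised agent revises its estimate of the depth instead of turning to jointly optimal play.

## 7. REFERENCES

[1] N. Agmon, S. Barrett, and P. Stone. Modeling uncertainty in leading ad hoc teams. In *Proc. of AAMAS*, 2014.

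[2] N. Agmon and P. Stone. Leading ad hoc agents in joint action settings with multiple teammates. In *Proc. of AAMAS*, 2012.

[3] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

[4] G. Ashkenazi-Golan, D. Mergoni Cecchelli, and E. Plumb. Simultaneous best-response dynamics in random potential games. arXiv:2505.10378, 2025.

[5] S. D. Cohen. Primitive elements and polynomials with arbitrary trace. *Discrete Mathematics*, 83:1–7, 1990.

[6] S. Durand and B. Gaujal. Complexity and optimality of the best response algorithm in random potential games. In *Proc. of SAGT*, 2016.

[7] H. Fredricksen. A survey of full length nonlinear shift register cycle algorithms. *SIAM Review*, 24:195–221, 1982.

[8] P. Gmytrasiewicz and P. Doshi. A framework for sequential planning in multi-agent settings. *JAIR*, 24:49–79, 2005.

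[9] E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Mathematics*, 30:187–189, 1980.

[10] S. W. Golomb. *Shift Register Sequences*. Holden-Day, 1967.

[11] R. Lidl and H. Niederreiter. *Finite Fields*. Cambridge University Press, 1997.

[12] D. Monderer and L. Shapley. Potential games. *Games and Economic Behavior*, 14:124–143, 1996.

[13] C. Mu et al. Adaptive theory of mind for LLM-based multi-agent coordination. arXiv:2603.16264, 2026.

[14] R. Nagel. Unraveling in guessing games: An experimental study. *American Economic Review*, 85:1313–1326, 1995.

[15] D. Stahl and P. Wilson. On players' models of other players: Theory and experimental evidence. *Games and Economic Behavior*, 10:218–254, 1995.

[16] P. Stone, G. Kaminka, S. Kraus, and J. Rosenschein. Ad hoc autonomous agent teams: Collaboration without pre-coordination. In *Proc. of AAAI*, 2010.

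[17] P. Stone, G. Kaminka, and J. Rosenschein. Leading a best-response teammate in an ad hoc team. In *Agent-Mediated Electronic Commerce*, 2010.

[18] B. Zhang and A. Sarkar. Level-k distinguishable mechanisms for evaluating bounded rationality in LLMs. arXiv:2608.21296, 2026.

## APPENDIX

## A. BASIC PROPERTIES OF THE RECURSION

We first check that the plans at depths $k\ge2$ exist and have finite cost. At depth 2, every teammate expects agent $i$ to open with $F(s^0)_i$. Any other opening surprises all of them and allows a path of finite cost. At greater depths the teammates' plans have finite cost, so the teammates play $*$ from some time on in every history. By induction on the depth, the teammates never leave $s^*$ once it is played, so only paths that stay at $s^*$ after reaching it need be considered. Finitely many of these have cost below a given bound, and hence the optimum exists.

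A policy is *open* at a history $h$ if it plays an action other than $*$ at $h$ or at some extension of $h$. Otherwise it is *closed* at $h$. For $k\geq1$, if $\pi_i^k$ is open at $h$, then $h$ is a prefix of $P_i^k$.

**Lemma 8.** *Let $k\ge1$, and let $hs$ be a prefix of $P_i^{k+1}$, where $s$ is a cell.*

*(a) If $\pi_i^{k+1}$ is open at $h$, then so is $\pi_j^k$ for some $j\ne i$.*

*(b) Let $\hat s$ be the best cell of the $i$-line through $s$. If $\pi_j^k$ is closed at $h\hat s$ for all $j\ne i$, then $P_i^{k+1}=h\,\hat s\,s^*s^*\cdots$.*

*Proof.* (a) If all teammates are closed at $h$, the unique cheapest continuation is $s^*s^*\cdots$, so $\pi_i^{k+1}$ is closed at $h$.

(b) Every feasible continuation of $h$ starts on this line, and $\hat s\,s^*s^*\cdots$ is feasible. It is a cheapest continuation, and it wins all ties by the definition of the best cell. ∎

## B. TWO REASONING AGENTS

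**Proof of Lemma 1.** The cell $\sigma_{k+1}$ is the best one in the row or column $u_k$, which contains $\sigma_k$. So the sequence never gets worse. If $\sigma_{k+1}=\sigma_k$, then $u_{k+1}=u_{k-1}$ and the sequence is constant from $k$ on. Let $K\ge2$ be the first such index.

Suppose that $u_i=u_j$ with $i<j\le K$. Then $i\le K-2$ and $\sigma_{i+1}=\sigma_{j+1}$. Monotonicity gives $\sigma_{i+1}=\sigma_{i+2}$, contradicting the choice of $K$. Thus $u_1,\dots,u_K$ consist of $\lceil K/2\rceil$ distinct rows and $\lfloor K/2\rfloor$ distinct columns, so $K\le\min\{2x,2y+1\}$. ∎

**Proof of Theorem 2.** Consider the chain $P_A^1,P_B^2,P_A^3,\dots$. If $P_A^1$ starts at $s^*$, the chain is constant. Otherwise let $(u_1,u_0)$ be its first cell, and let $u_2$ be the best response to $u_1$. Then $u_2\ne u_0$, since otherwise deleting the first cell would give a cheaper feasible path. So the cell $(u_1,u_2)$ surprises $A$.

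By Lemma 8(b) and induction, the path at depth $k\ge2$ is $\sigma_k s^*s^*\cdots$. Here $\sigma_k$ is as in Lemma 1, with cells ordered by cost and then lexicographically. This chain is therefore constant from depth $\min\{2x,2y+1\}$, and the other chain from depth $\min\{2y,2x+1\}$. The larger of the two numbers is the stated bound, and the period is at most two.

For equality, let $x\ge y=n\ge5$ and consider the staircase
$$(a_1,b_1),(a_2,b_1),(a_2,b_2),(a_3,b_2),\dots,(a_n,b_n),$$
followed by $(a_{n+1},b_n)$ if $x>y$. Its last cell is $s^*=(a^*,b_n)$. Give its other cells strictly decreasing costs in $[21,28]$. Give $(a_1,b_2)$ and $(a^*,b_1)$ cost 29, give all remaining cells cost 60, and start at $(a_2,b_2)$.

At depth 1, $A$ can induce $(a_1,b_2),(a^*,b_1),s^*,\dots$ at cost 58. Any path of cost at most 58 has at most two cells other than $s^*$, and none of cost 60. Its first cell lies in column $b_2$, hence in row $a_1$, $a_2$ or $a_3$. Its second cell then lies in column $b_1$, $b_2$ or $b_3$, respectively. That cell must also lie in a row whose best response is $b_n$. As $n\ge5$, it can only be $(a^*,b_1)$.

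Hence $u_1=a_1$, and $\sigma_2,\sigma_3,\dots$ runs through the whole staircase. It first equals $s^*$ at depth $2n$ if $x=y$, and at depth $2n+1$ if $x>y$. ∎

**Proof of Theorem 3.** Write $Q_1,Q_2,\dots$ for the chain in which $A$ has depth 1. An agent replying to the plan $Q_k$ can follow $Q_k$. Alternatively, it can depart from $Q_k$ by changing its own action at some step, producing a history $h$. In that case the best outcome is $\Phi(h)$. This outcome is feasible, because $\Phi(h')=\Phi(h)$ for every prefix $h'$ of $\Phi(h)$ that extends $h$. In particular, $Q_{k+1}$ is at least as good as $Q_k$.

If $Q_1=Q_2=Q_3$, the chain is constant. Otherwise let $g$ be the longest common prefix of these three paths, and let $\tau_3$ be the step of $Q_3$ after $g$. We claim that $Q_3=\Phi(g\tau_3)$. This is clear if $Q_3$ departs from $Q_2$ right after $g$. If it does not, then $Q_2$ departs from $Q_1$ there, so $Q_2=\Phi(g\tau_3)$. As $Q_3$ extends $g\tau_3$ and is at least as good, $Q_3=Q_2$.

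Suppose now that $Q_k=\Phi(g\tau_k)$ for some $k\ge3$. A departure inside $g$ was already available to the replying agent at depth 2 or 3. It is therefore no better than $Q_3$, and so no better than $Q_k$. A departure after $g\tau_k$ cannot improve on $\Phi(g\tau_k)$. Hence $Q_{k+1}=\Phi(g\tau_{k+1})$, where $\tau_{k+1}$ is the best pair on the replying agent's line through $\tau_k$ when pairs $\tau$ are ranked by $\Phi(g\tau)$.

Apply Lemma 1 with $u_1$ the row of $\tau_3$, so that $\tau_k=\sigma_{k-2}$ for $k\ge4$. The chain is constant from depth $\min\{2x,2y+1\}+2\le2\min\{x,y\}+3$. The other chain is symmetric. ∎

## C. LOWER BOUNDS FOR $N\ge3$

**Proof of Lemma 4.** Let $q=\lfloor\log n\rfloor$, and let $p$ be the largest prime with $(q^2+1)p\le n-4$. By the prime number theorem, $q^2p=(1-o(1))n$. For large $n$ we also have $p>q^{2N}$.

Cohen's theorem [5] implies that for every prime $p$ and every $N\ge3$ there is a primitive polynomial of degree $N$ over $\mathbb F_p$ whose coefficient of $X^{N-1}$ is zero. Its companion matrix $T$ has zero diagonal, and it permutes the nonzero vectors of $\mathbb F_p^N$ in a single cycle.

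*A permutation with few cycles.* A *plain* action is a triple $(\alpha,\gamma,\xi)\in\mathbb Z_q\times\mathbb Z_q\times\mathbb F_p$. Index the agents modulo $N$. For a cell $s$ of plain actions, put
$$G(s)_i=\bigl(\alpha_{i+1},\ \gamma_{i-1},\ (T\xi)_i\bigr).$$
This does not depend on $s_i$.

Call an assignment of plain actions to some or all agents *proper* if no two cyclically adjacent agents in it have the same $\alpha$ or the same $\gamma$. Let $\Omega$ be the set of proper cells whose vector $\xi$ is nonzero. Then $G$ permutes $\Omega$, and
$$|\Omega|\ge(1-2N/q)\,q^{2N}(p^N-1)=(1-o(1))n^N.$$
Every cycle of $G$ in $\Omega$ meets every nonzero vector $\xi$. The number $R$ of cycles is therefore at most $q^{2N}<p$. In the $r$-th cycle choose a cell $w^r$ with $\xi=(r,\dots,r)$. Distinct cells $w^r$ differ in every coordinate.

*The marking.* Give each agent $R$ further actions $\langle1\rangle,\dots,\langle R\rangle$, called *flags*. Each agent now has at most $(q^2+1)p$ actions. The *projection* $\bar s$ of a cell replaces a flag $\langle r\rangle$ of agent $i$ by $G(w^r)_i$.

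The $i$-line through $s$ is a *jump line* of $r$ if all entries of $s_{-i}$ equal $\langle r\rangle$. It is *regular* if $\bar s_{-i}$ is proper and it is not a jump line. Note that $\bar s_{-i}$ is proper for jump lines too. We mark the following cells.

- On each regular $i$-line, mark one cell with cost 1. In it, agent $i$ plays $\langle r\rangle$ if $\bar s_{-i}=w^r_{-i}$ for some $r$, and plays $G(\bar s)_i$ otherwise. In both cases this action projects to $G(\bar s)_i$.
- On each jump $i$-line of $r<R$, mark with cost 2 the cell in which agent $i$ plays $G^2(w^{r+1})_i$. In the cyclic version do the same for $r=R$, with $w^{R+1}=w^1$.

*The marks do not interfere.* The projection of the mark of a regular $i$-line satisfies $\alpha_i=\alpha_{i+1}$ and $\gamma_i=\gamma_{i-1}$. Since $N\ge3$, deleting any coordinate $j\ne i$ preserves one of these equalities. So this cell lies on no other regular line and on no jump line.

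The mark of a jump $i$-line has a plain action in coordinate $i$, so it lies on no other jump line. It may lie on a regular line, but there it costs more than that line's own mark. Consequently, on every line that was given a mark, that mark is the unique cheapest marked cell. In the terminating version, the jump lines of $R$ contain no marked cell.

*The orbit.* Start at $\omega^1=G^2(w^1)$, and let all agents simultaneously follow the marks of their lines. Suppose that $\omega^t$ has at most one flag and projects into $\Omega$. Its lines are then regular, so $\omega^{t+1}$ projects to $G(\bar\omega^t)$.

If $\bar\omega^t=w^r$, then $\omega^{t+1}=(\langle r\rangle,\dots,\langle r\rangle)$. Otherwise $\omega^{t+1}$ again has at most one flag. Indeed, flags $\langle r\rangle$ at $i$ and $\langle r'\rangle$ at $j\ne i$ would mean that $\bar\omega^t$ agrees with $w^r$ outside $i$ and with $w^{r'}$ outside $j$. A third coordinate forces $r=r'$, and then $\bar\omega^t=w^r$.

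The projections thus traverse the $r$-th cycle exactly once, in the order $G^2(w^r),\dots,w^r,G(w^r)$. The last of these is the projection of the all-flag cell, from which the jump lines lead to $G^2(w^{r+1})$. This gives $L=|\Omega|$ distinct cells, ending with $(\langle R\rangle,\dots,\langle R\rangle)$. ∎

**Proof of Theorem 5.** We add a few *special* actions to those of Lemma 4. Marked cells keep their costs, and $s^*=(*,\dots,*)$ has cost 0. A cell with two or more special coordinates lies on no line through any $\omega^t$. Write $e=(0,\dots,0)$.

*(a)* Use the cyclic marking and the special actions $0$ and $*$. Start at $e$ and set $c(e)=1$. For each $j$, give cost 2 to $(\omega^1_j,e_{-j})$, and cost 1 to every cell obtained from it by changing one $0$ to $*$. All remaining cells cost 10.

Then $F(e)=e$ and $F(\omega^t)=\omega^{t+1}$. A leader $j$ that opens with $\omega^1_j$ moves all its teammates to $*$, and so pays 2 in total. Opening with $0$ wastes a step, and any other opening costs 10. The depth-1 policies are therefore one-shot, with first actions $\omega^1$. By Lemma 8(b), the depth-$t$ policies are one-shot with first actions $\omega^t$, where indices are taken modulo $L$. The period is $L$.

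For the statement with 21 actions, carry out the construction of Lemma 4 with $q=3$ and $p=2$, using only one cycle of $G$ and one flag. Proper cells exist because every cycle graph is 3-colorable. There are $18+1+2$ actions, and the chosen cycle has length at least $2^N-1$.

*(b)* Modify the game in (a) by using the terminating marking and giving cost 2 to the cells $(*,\omega^L_{-i})$. Now $F(\omega^L)=s^*$. The first actions are $e$ at depth 0, $\omega^t$ at depths $1\le t\le L$, and $s^*$ at all greater depths.

*(c)* Use the terminating marking and the special actions $0,o,d,*$. Start at $s^0=(o,\dots,o)$, and let $v=(*,d,\dots,d)$. Assign the following costs.

| Cell | Cost |
|---|---|
| $e$ | 1 |
| $(\omega^1_i,e_{-i})$, for every $i$ | 5 |
| $0$ for agent 1, $d$ for one agent $i\ne1$, and $*$ for the rest | 1 |
| $(\omega^1_i,v_{-i})$, for every $i$ | 1 |
| $(a,o,\dots,o)$ with $a\ne o$ | $11+N$ |

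Every remaining cell has the *default* cost: 10 plus the number of its coordinates that differ from $0$.

On a line of default cells the best action is $0$. This covers the lines through $\omega^L$, and the lines whose first coordinate is fixed at $o$. The best action is also $0$ on any line with a coordinate other than the first fixed at $0$. To see this, note that the only non-default cells on such a line come from the first two rows of the table. If the line contains $e$, then $e$ is best. If not, any non-default cell on it has $0$ in the free coordinate.

These observations and the table give
$$F(s^0)=\beta:=(o,0,\dots,0),\qquad F(v)=\omega^1,\qquad F(\omega^L)=F(e)=e,$$
and $F(\omega^t)=\omega^{t+1}$ for $t<L$.

*Depth 1.* If agent 1 leads, its teammates start at $0$ and stay there whatever it does. Hence $P_1^1=e\,e\cdots$. If $j\ne1$ leads, all its teammates play $0$ at time 2 regardless of its opening, and the cheapest opening is $0$. Hence $P_j^1$ starts with $\beta$.

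*Depth 2.* For a cell $u$, let $\Sigma(u)$ be the following profile of policies: agent $i$ opens with $0$, plays $u_i$ at time 2 if the first cell was $e$, and plays $*$ in all other situations. We claim that the depth-2 profile is $\Sigma(v)$.

Every agent expects its teammates to open with $0$. For agent 1, the cell $e$ is best on its line and surprises all teammates, so Lemma 8(b) applies. If an agent $i\ne1$ opens with $0$, then at time 2 agent 1 plays $0$ and the other teammates play $*$. The best answer is $d$, which surprises agent 1 as well. The total cost is 2, while any other opening costs at least 5. This proves the claim.

*Greater depths.* Suppose that the profile is $\Sigma(u)$ and every line through $u$ contains a cell of cost at most 2. Opening with $0$ then costs at most 3 in total, so the next profile is $\Sigma(F(u))$. The profile at depth $t+2$ is therefore $\Sigma(\omega^t)$ for $1\le t\le L$.

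Against $\Sigma(\omega^L)$, opening with $\omega^1_i$ costs 5 in total, and every other opening costs at least 10. So the policies at depth $L+3$ are one-shot, with first actions $\omega^1$. By Lemma 8(b), the first actions are $\omega^L$ at depth $2L+2$ and $e$ at all greater depths. Hence $D>2L+2$. ∎

## D. THE UPPER BOUND FOR $N\ge3$

We first show that a depth-2 agent never waits in a loop.

**Lemma 9.** *Suppose that every depth-1 plan beginning with the history $h$ continues with $s\,s\cdots$. Then no depth-2 policy is open at $hs$.*

*Proof.* Suppose that $\pi_i^2$ is open at $hs$. By Lemma 8(a) so is a depth-1 policy, and hence $s\ne s^*$. After $h$, and as long as $s$ is repeated, a teammate $j$ plays $s_j$ if its plan begins with $h$, and plays $*$ otherwise. These actions form $s_{-i}$, since $hs$ is a prefix of $P_i^2$.

As $P_i^2$ has finite cost, it follows $h$ with one or more copies of $s$ and then a different cell $s'$ of the same $i$-line. Playing $s'$ directly after $h$ leaves all teammates surprised and gives a cheaper path, a contradiction. ∎

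**Proof of Theorem 6.** Let $z^k$ be the cell formed by the first actions of the depth-$k$ agents, so that $z^0=\beta:=F(s^0)$. The first cell of $P_i^k$ is $(z^k_i,z^{k-1}_{-i})$.

For $k\ge1$, say that agent $i$ *holds* the cell $v$ at depth $k$ if $\pi_i^k$ is open at the one-cell history $v$. An agent holds at most one cell, and its policy is one-shot if it holds none. Let $X_k$ be the set of cells held at depth $k$. By Lemma 8(a), $X_{k+1}\subseteq X_k$. Moreover,
$$\text{if $i$ holds $v$ at depth $k$, then } z_i^k=v_i \text{ and } z^{k-1}_{-i}=v_{-i}.\tag{1}$$
In particular, $v$ can have two holders at depth $k$ only if $z^{k-1}=v$.

*Step 1: $|X_3|\le2$, and no line contains two cells of $X_3$.*

Let $S=\{j:z_j^1\ne\beta_j\}$, and let $e^j=(z_j^1,\beta_{-j})$ be the first cell of $P_j^1$. If $i$ holds $v$ at depth 2, then $v=e^j$ for some $j\ne i$. By (1), $v$ differs from $\beta$ exactly on $S\setminus\{i\}$, so this set has at most one element.

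Thus $X_2$ is empty if $|S|\ge3$, and $X_2\subseteq\{\beta\}$ if $S$ is empty. If $S=\{a,b\}$, then $X_2\subseteq\{e^a,e^b\}$, and these cells differ in two coordinates.

If $S=\{a\}$, then $X_2\subseteq\{\beta,e^a\}$, and only $a$ can hold $\beta$ at depth 2. Suppose that it does. The depth-1 plans of its teammates all begin with $\beta$, so Lemma 8(b) shows that $\beta$ is best on its $a$-line. Since $z_a^2=\beta_a$, by (1) only $a$ could hold $e^a$ at depth 3. But no teammate of $a$ holds $\beta$ at depth 2, so by Lemma 8(b) the plan $P_a^3$ cannot begin with $e^a$. Hence $e^a\notin X_3$.

*Step 2: if $m\ge3$, $v\in X_{m+2}$ and $v$ is not an equilibrium, then $z^m\ne v$.*

Choose $l$ such that the best cell $\hat v$ on the $l$-line through $v$ differs from $v$. By Step 1, $\hat v\notin X_3$. If $z^m=v$, Lemma 8(b) gives $z_l^{m+1}=\hat v_l\ne v_l$. By (1), only $l$ can then hold $v$ at depth $m+2$. But Lemma 8(b) also forbids $P_l^{m+2}$ to begin with $v$, a contradiction.

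*Step 3: counting profiles.*

Call a depth $k$ *steady* if $k\ge6$ and $X_{k+1}=X_k$. By Step 1, at most eight depths, including depth 0, are not steady. For each value of $X_k$ we count the profiles $(\pi_1^k,\dots,\pi_N^k)$ that occur at steady depths. At such a depth, (1) shows that $z^k$ differs from each cell of $X_k$ in at most one coordinate.

*Case 1: $X_k$ is empty.* All policies are one-shot, so there are at most $n^N$ profiles.

*Case 2: $X_k=\{v\}$ and $v$ is an equilibrium.* By stationarity, every depth-1 plan that begins with $v$ stays at $v$. By Lemmas 8(a) and 9, no policy of depth 2 or more is open at a two-cell history beginning with $v$. A depth-$k$ policy is thus determined by its first action and its action after $v$. There are at most $n^N$ profiles with $z^k=v$.

Otherwise $z^k$ differs from $v$ in exactly one coordinate $i$, and $\pi_i^k$ is one-shot. If $z^{k-1}\ne v$, then $v$ has a single holder, which leaves at most $N^2n^2$ profiles. If $z^{k-1}=v$, then $P_i^k$ begins on the $i$-line through $v$. No cell of this line other than $v$ belongs to $X_{k-1}$, so $P_i^k$ begins with the best of those other cells. This determines $\pi_i^k$ and leaves at most $Nn^{N-1}$ profiles. The total for this case is $n^N+O(n^{N-1})$.

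*Case 3: $X_k$ consists of two cells, or of one cell that is not an equilibrium.* Let $v\in X_k$. Then $z^m\ne v$ for $3\le m\le k-1$. For one cell this is Step 2. For two cells it follows from Step 1 and from (1) applied to the other cell. Hence $v$ has exactly one holder at each of the depths $k-2$, $k-1$ and $k$. Let $i$ and $j$ be its holders at depths $k$ and $k-1$, respectively.

We claim that $\pi_i^k$ is closed at every history of length 4. Suppose instead that it is open at $v\,s\,s's''$. By Lemma 8(a), a holder of $v$ at every smaller positive depth is open there too. Every agent other than $i$ and $j$ plays $*$ in both $s$ and $s'$, because its depth-$(k-1)$ policy is closed at $v$. For every $\hat s\ne s$, all policies of depths $k-1$ and $k-2$ are closed at $v\hat s$. By Lemma 8(b), $s$ is therefore both $i$-stable and $j$-stable.

Consider any depth-1 plan $P_g^1$ that begins with $v\,s\,s'$; there is at least one. For $l\in\{i,j\}\setminus\{g\}$ we have $s'_l=F(s)_l=s_l$. For $l\notin\{i,j\}$ we have $s'_l=*=s_l$. So $s'_{-g}=s_{-g}$, and stationarity gives $P_g^1=v\,s\,s\cdots$. In particular $s'=s''=s$. Lemma 9 with $h=v\,s\,s$ now contradicts openness at depth 2, which proves the claim.

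A holder's policy is determined by the longest history at which it is open, together with its action there. That history has length at most 3 and, by Lemma 8(a), is a prefix of one of the $N$ depth-1 plans. This leaves at most $3Nn$ policies for each holder. The policies of the other agents are determined by $z^k$.

If $|X_k|=1$, there is one holder and there are at most $Nn$ choices of $z^k$. If $|X_k|=2$, there are two holders and at most two choices of $z^k$, because $z^k$ is within one coordinate of each of two cells that share no line. Either way there are $O(n^2)$ profiles.

*Step 4: conclusion.*

The sets $X_k$ with $k\ge3$ are nested, so they take at most one value of each size $0$, $1$ and $2$. Since $N\ge3$, the total number of distinct profiles is at most $2n^N+O(n^{N-1})$. The profile at one depth determines the plans and the profile at the next, which gives the bound on $D$.

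On the periodic part of the sequence $X_k$ is constant, so only one of the three cases occurs there. This gives the bound on the period.

Finally, at a steady depth every policy is one-shot or is open only at histories of length at most 3. By the count in Case 3, an agent has at most $n+3Nn$ such policies. The remaining depths contribute at most eight more. ∎
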